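# Memory bounds for a minimum cost assignment problem: when random sampling is optimal

Claude

*Autonomous unpublished manuscript*

Tokuyama and Nakano assign $n$ points to $k$ sites by finding a splitter of a random sample and then correcting it. We ask whether a smaller summary of the input could replace the sample. The points have polynomially bounded integer costs and are read a fixed number $p$ of times, in worst-case order. Up to factors $n^{o(1)}$, the memory necessary and sufficient for a randomized algorithm to find an exact splitter is $n^{1/p}$ if $2\le k=o(\log n)$, but $n^{2/(p+1)}$ if $\omega(\log n)\le k\le n^{o(1)}$. For two passes it is $k^{4/3}n^{2/3}$ throughout the range $\omega(\log n)\le k\le n$. This is the space occupied by their sample of $k^{1/3}n^{2/3}$ points. The last two lower bounds hold even for costs 0 and 1.

## 1 Introduction

A company must distribute $n$ employees among $k$ sites, where $2\le k\le n$. Each employee's record lists the costs of commuting to the $k$ sites. The file of records is too large for memory, and can be scanned only a few times. How much must be remembered in order to find the cheapest assignment?

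We regard the records as a family $S$ of $n$ points $u=(u_1,\dots,u_k)$, with nonnegative integer coordinates bounded by a polynomial in $n$. A capacity vector $\lambda$ consists of $k$ nonnegative integers with sum $n$. A $\lambda$-assignment $\sigma$ sends exactly $\lambda_i$ points to site $i$, and costs $\sum_u u_{\sigma(u)}$. For $g\in\mathbf R^k$, put
$$T(g;i)=\{x: x_i-g_i\le x_j-g_j\text{ for all }j\ne i\},$$
and let $T^\circ(g;i)$ be its interior.

**Definition 1.** A vector $g$ *fits* $\sigma$ if $u\in T(g;\sigma(u))$ for every $u\in S$. It is a *$\lambda$-splitter* if it fits some $\lambda$-assignment.

By linear programming duality, splitters exist, and each of them fits precisely the minimum cost $\lambda$-assignments (see [TN]).

**Problem 1.** Given $n,k,\lambda$, read the points $p$ times in a fixed worst-case order, and output a $\lambda$-splitter with probability at least $2/3$.

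Let $M_p(n,k)$ be the number of bits of memory needed for the worst $\lambda$. Throughout, $p$ is a constant and $\log$ has base 2.

Tokuyama and Nakano [TN] solve the problem in $O(kn+k^{3.5}n^{0.5})$ time, with the whole input in memory. This is linear in the input size for $k\le n^{0.2}$. Their first randomized algorithm samples $k^{1/3}n^{2/3}$ points and corrects the splitter of the sample. They view it as a higher dimensional form of randomized selection [FR], which is the case $k=2$.

For selection, sampling is wasteful. Munro and Paterson [MP] use $n^{1/p}$ memory up to logarithmic factors, so two passes need about $n^{1/2}$ rather than $n^{2/3}$. Guha and McGregor [GM] prove a matching lower bound. At the other extreme, perfect matching on $k+k$ vertices needs $k^{2-o(1)}$ bits when the edges arrive separately, both for two passes [AR] and for any constant number of passes [CKP]. For linear programming, memory close to $n^{1/r}$ is attained with a number of passes proportional to $r$ times the dimension [AKZ]. I know of no earlier tight bound for Problem 1 with a growing number $k\ll n$ of sites.

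This paper shows that the analogy with selection ends at about $\log n$ sites. Below that point, sampling can be improved just as for selection. Above it, no two-pass algorithm improves on the size of the Tokuyama–Nakano sample by a power of $n$. Repeated sampling is likewise optimal for every fixed $p$ when $\omega(\log n)\le k\le n^{o(1)}$. Table 1 collects the results.

| $k$ | two passes | $p$ passes |
|---|---|---|
| $2\le k=o(\log n)$ | $n^{1/2}$ | $n^{1/p}$ |
| $\omega(\log n)\le k\le n^{o(1)}$ | $n^{2/3}$ | $n^{2/(p+1)}$ |
| $\omega(\log n)\le k\le n$ | $k^{4/3}n^{2/3}$ | not determined for $p\ge3$ |

Table 1: Necessary and sufficient memory, up to factors $n^{o(1)}$. The lower bound in the first row is from [GM].

## 2 A geometric pruning method

We first prove the upper bounds.

To remove ties, replace each coordinate $u_i$ of the $t$-th point by $Wu_i+ti$, where $W=k^2n+1$. For $i\ne j$, the $n$ differences between coordinates $i$ and $j$ are then distinct modulo $W$.

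An integer splitter $g'$ for the new costs gives one for the old costs. Choose an integer $\theta$ so that no $g'_i+\theta$ has one of the $kn$ largest residues modulo $W$, and put $g_i=\lfloor(g'_i+\theta)/W\rfloor$. The inequality $g'_j-g'_i\le W(u_j-u_i)+kn$ then implies $g_j-g_i\le u_j-u_i$.

We therefore assume distinct differences in this section. Fix a minimum cost assignment $\sigma$ and a splitter $g^*$. For $A\subseteq S$, write $\mu_i=|A\cap\sigma^{-1}(i)|$.

**Definition 2.** A subset $Y\subseteq A$ with weights $w$ of total $|A|$ is a *summary* of $A$ with errors $\eta,\delta_1,\dots,\delta_k$ if
$$\big|\,w(Y\cap T^\circ(g;i))-|A\cap T^\circ(g;i)|\,\big|\le\eta\quad\text{for all }g,i,\tag{2.1}$$
$$w(Y\cap\sigma^{-1}(i))>\mu_i-\delta_i\quad\text{whenever }\mu_i>\delta_i.\tag{2.2}$$

At most $k-1$ points lie on the boundary of $T(g^*;i)$. Hence (2.1) implies (2.2) with $\delta_i=\eta+k$.

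Given a summary and $\mu$, we compute an enlarged region for each site $j$. Let $I_j=\{i\ne j:\mu_i>\delta_i\}$. Ship the weight of $Y$ at minimum cost so that each $i\in I_j$ receives $\mu_i-\delta_i$ and $j$ receives the rest. Let $g^j$ be an integer optimal dual vector. Thus the weight of $u$ goes only to sites minimizing $u_i-g^j_i$ over $I_j\cup\{j\}$. Define
$$C_j=\{x: x_j-x_i\le g^j_j-g^j_i\text{ for all }i\in I_j\}.$$
We have $T(g;j)\subseteq C_j$ for all $j$ whenever $g$ satisfies
$$g_j-g_i\le g^j_j-g^j_i\qquad(1\le j\le k,\ i\in I_j).\tag{2.3}$$

**Lemma 1.** *The splitter $g^*$ satisfies (2.3). Put $E=k(\eta+k+\sum_i\delta_i)$. At most $E$ points of $A$ lie in more than one $C_j$, and these points have at most $2E$ incidences with the regions $C_j$.*

*Proof.* Let $J$ be the set of indices in $I_j\cup\{j\}$ that maximize $g^j_i-g^*_i$. If $\sigma(u)=a\in J$ and $b\in(I_j\cup\{j\})\setminus J$, then $u_a-g^*_a\le u_b-g^*_b$ gives $u_a-g^j_a<u_b-g^j_b$. So all the weight of $Y\cap\sigma^{-1}(J)$ is shipped into $J$. If $j\notin J$, these sites receive only $\sum_{i\in J}(\mu_i-\delta_i)$, contrary to (2.2). Hence $j\in J$, which is (2.3).

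The points of $Y$ in the interior of $C_j$ are shipped entirely to $j$, so their weight is at most $\mu_j+\sum_i\delta_i$. On $A$, this interior agrees with some $T^\circ(g;j)$: give the omitted coordinates of $g^j$ very negative values. By (2.1), and allowing for boundary points,
$$|A\cap C_j|\le\mu_j+\sum_i\delta_i+\eta+k.$$
The total number of incidences is therefore at most $|A|+E$. Every point has at least one, since $u\in C_{\sigma(u)}$. Both bounds follow. ∎

Call a point *settled* if it lies in exactly one region of some family $C_1,\dots,C_k$ computed so far. Its site under $\sigma$ is then known.

**Algorithm Prune;**

1: **repeat** $p-1$ times

1.1: In one pass, count the settled points of each site, and build a summary of the set $A$ of unsettled points;

1.2: Obtain $\mu$ from the counts, and compute a new family $C_1,\dots,C_k$;

2: In the last pass, count the settled points of each site. For each unsettled $u$, store $u_j$ for the sites $j$ whose latest region contains $u$;

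3: Assign the stored points to their stored sites at minimum cost, filling the remaining capacities;

4: Output an integer vector $g$ that satisfies (2.3) for every family, and for which each stored point is assigned to a minimizer of $u_j-g_j$ among its stored sites;

**end**

**Proposition 1.** *If all the summaries are valid, the algorithm outputs a $\lambda$-splitter.*

*Proof.* The restriction of $\sigma$ is feasible in Step 3. That step therefore completes the settled points to a minimum cost assignment, which $g^*$ fits. So the integer difference constraints in Step 4 are solvable, and a shortest path computation solves them.

For any solution $g$, we have $T(g;j)\subseteq C_j$ in every family. Thus a settled point minimizes $u_j-g_j$ at its known site, and a stored point attains its minimum among its stored sites. Hence $g$ fits the assignment. ∎

The algorithm keeps $O(k|Y|+E+k^2)$ numbers of $O(\log n)$ bits, where $E$ refers to the last summary. It can also add up the minimum cost.

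**Theorem 1.** *For fixed $p\ge2$ and all $2\le k\le n$,*
$$M_p(n,k)=O\big(k^{4(p-1)/(p+1)}\,n^{2/(p+1)}\log^2n\big).$$

*Proof.* Put $\rho=(k^4/n)^{1/(p+1)}$ and $m_0=k^3/\rho^2$. By reservoir sampling, draw $m=\lceil6m_0\ln n\rceil$ independent uniform points of $A$, each with weight $|A|/m$. Take
$$\eta=|A|\sqrt{k/m_0}=\rho|A|/k,\qquad \delta_i=\left\lceil\sqrt{\mu_i|A|/m_0}\,\right\rceil.$$
There are at most $k(n+1)^{k-1}$ sets $A\cap T^\circ(g;i)$. By Hoeffding's inequality, each violates (2.1) with probability at most $2n^{-12k}$. By Chernoff's bound, each condition (2.2) fails with probability at most $e^{-m/(2m_0)}\le n^{-3}$. So all summaries are valid with probability $1-o(1)$. The algorithm stops if it exceeds its memory bound.

The Cauchy–Schwarz inequality gives $\sum_i\delta_i\le\eta+k$, and hence $E\le2\rho|A|+2k^2$. The last value of $E$ is thus $O(n\rho^{p-1}+k^2)$. For $\rho<1$ this follows by iteration, and for $\rho\ge1$ it follows from $|A|\le n$. Finally,
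$$km_0=n\rho^{p-1}=k^{4(p-1)/(p+1)}n^{2/(p+1)}\ge k^2.\qquad∎$$

For few sites there is a better summary. We use repeated halving, as in [MP] and [STZ], with Monier's binomial analysis of range trees [Mo]. Put $L=\lceil\log n\rceil$ and $\Phi=\sum_{a<k}\binom La$.

**Lemma 2.** *A set $P$ of $2^l$ points, $1\le l\le L$, can be divided into equal halves whose counts in each $T^\circ(g;i)$ differ by at most $8k\Phi^2$.*

*Proof.* For fixed $i$, these regions are orthants in the $k-1$ coordinates $x_i-x_j$. For $d$ coordinates define a family $\mathcal C(P,d)$ as follows. If $l=0$ or $d=0$, it is $\{P\}$. Otherwise split $P$ by coordinate $d$ into a lower half $P^-$ and an upper half $P^+$, and put
$$\mathcal C(P,d)=\mathcal C(P^-,d)\cup\mathcal C(P^+,d)\cup\mathcal C(P^-,d-1).$$
An upper bound on coordinate $d$ is met either by no point of $P^+$ or by all points of $P^-$. By induction and Pascal's rule, each orthant meets $P$ in a disjoint union of at most $\sum_{a\le d}\binom la$ members. Each point belongs to at most that many members.

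Take the families for all $i$, together with $P$ itself. Each point lies in at most $t=2k\Phi$ sets. The Beck–Fiala theorem [BF] states that such a system has a $\pm1$ colouring in which every set has sum less than $2t$ in absolute value. Recolour at most $t$ points to equalize the classes. Each region then has imbalance at most $2t\Phi+2t\le8k\Phi^2$. ∎

**Theorem 2.** *A deterministic $p$-pass algorithm finds a $\lambda$-splitter with $O(k^4\Phi^2n^{1/p}\log^3n)$ bits. If $2\le k=o(\log n)$, then $M_p(n,k)=n^{1/p+o(1)}$.*

*Proof.* Let $m$ be the least power of two that is at least $16k^3\Phi^2Ln^{1/p}$. If $m>n$, store the input. Otherwise keep buffers $0,\dots,L$, where points in buffer $a$ have weight $2^a$. New points enter buffer 0. When a buffer has $m$ points, split it by Lemma 2, move one half to the next buffer, and discard the other. Exhaustive search finds the halves within the memory bound.

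Buffer $a$ is halved at most $|A|/(2^am)$ times, each time with error at most $2^a\cdot8k\Phi^2$. At most $L$ buffers are ever halved. We can therefore take $\eta=\lceil8k\Phi^2L|A|/m\rceil$ and $\delta_i=\eta+k$. This gives $E\le n^{-1/p}|A|+4k^3$, so the last $E$ is $O(n^{1/p}+k^3)$. The memory bound follows. If $k=o(\log n)$, then $\Phi\le(eL/k)^k=n^{o(1)}$.

Conversely, a randomized $p$-pass algorithm for the median of $n'$ polynomially bounded integers needs $\Omega(n'^{1/p})$ bits [GM]. Take $n'$ odd. Replace each integer $y$ by two points $(y,0,\dots,0)$, and append at most three points with a larger $y$ to reach $n$. For $\lambda=(n',n-n',0,\dots,0)$, every splitter has $g_1-g_2$ equal to the median. ∎

## 3 A lower bound for $p$ passes

From now on all costs are 0 or 1. A point is *allowed* at the sites where its cost is 0. We make an assignment evaluate a circuit, in which a site signals a value by being full. Rapidly decreasing capacities were used to simulate circuits by flows in [GSS], and to simulate pointer chasing in [ACK]. The memory exponent here depends on how slowly we can let them decrease.

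**Definition 3.** A *network* consists of points and of sites called *gates*. The gates are arranged in levels, and each gate $v$ has a positive integer *threshold* $\kappa_v$. Each point has a set of gates as its *inputs*. It is either a *test point*, or is *owned* by a gate on a higher level than all its inputs.

Proceeding upwards, call a point *blocked* if all its inputs are full, and call a gate *full* if it owns exactly $\kappa_v$ blocked points. In particular, a point without inputs is blocked. A gate owning $\kappa_v-f$ blocked points has $f$ *free places*.

The network is *sound with value* $b\in\{0,1\}$ if:

- no gate $v$ owns more than $\kappa_v$ blocked points;
- the unblocked points can be put in distinct free places, each at one of its inputs;
- exactly $2b$ test points are blocked.

Suppose there are $V$ gates, and $\lambda$ has $V+2$ entries that are at least the largest threshold. We turn the network into an assignment instance. Use these entries for the gates and for two sites $z_0,z_1$. Put $\kappa_{z_0}=\kappa_{z_1}=1$, and $\kappa_v=0$ at all unused sites.

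Allow each owned point at its inputs and its owner. Allow each test point at its inputs and $z_1$. For every site $v$, append $\lambda_v-\kappa_v$ points allowed only at $v$. Finally, append points allowed everywhere until there are $n$ points.

**Lemma 3.** *For a sound network with value $b$, this instance is well defined and has minimum cost $b$. Every $\lambda$-splitter satisfies $g_{z_0}>g_{z_1}$ if and only if $b=1$.*

*Proof.* Put the blocked owned points at their owners, the unblocked points in free places, and the appended single-site points at their sites. If $b=1$, put one blocked test point at each of $z_0,z_1$. No capacity is exceeded. So there are at most $n$ points so far, and the points allowed everywhere fill the remaining places. The cost is $b$.

If $b=1$, let $J$ consist of $z_1$ and the full gates. At least $1+\sum_{v\in J}\lambda_v$ points are allowed only in $J$, so cost 0 is impossible. Our assignment is thus optimal in both cases, and every splitter fits it.

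If $b=0$, then $z_1$ holds a point allowed everywhere, which gives $g_{z_1}\ge g_{z_0}$. If $b=1$, the test point at $z_0$ gives $1-g_{z_0}\le-g_{z_1}$. ∎

Fix an even integer $h\ge2$ and an integer $r\ge1$. Put
$$Q=(\mathbf F_2^h)^r,\qquad N=|Q|=2^{hr},\qquad K=r2^{h+1}.$$
A *literal* is a condition $\langle a,x_j\rangle=\beta$ on $x\in Q$. There are $K$ literals, indexed by $1\le j\le r$, $a\in\mathbf F_2^h$ and $\beta\in\mathbf F_2$. A *term* is a conjunction of $r$ literals, one for each $j$. A *register* has one gate for each literal. It *holds* $x$ if its full gates are exactly those whose literals are true at $x$.

The next lemma is the source of the exponent $2/(p+1)$. It encodes an arbitrary table of $N$ bits in a list only $2^r\sqrt N$ times longer than the signal that the list produces.

**Lemma 4.** *For every $\phi:Q\to\{0,1\}$ there is a list of exactly $2^rN^{3/2}$ terms such that, at every $x$, the number of true terms is $N^{3/2}-N+N\phi(x)$.*

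*Proof.* Put $\psi=2\phi-1$. For $a\in Q$, let $\chi_a(x)=(-1)^{\sum_j\langle a_j,x_j\rangle}$ and $c_a=\sum_x\psi(x)\chi_a(x)\in\mathbf Z$. Fourier inversion and Parseval's identity give
$$\sum_ac_a\chi_a=N\psi,\qquad \sum_ac_a^2=N^2.$$
Hence $C=\sum_a|c_a|\le N^{3/2}$.

For each $a$ with $c_a\neq0$, list $|c_a|$ copies of each of the $2^{r-1}$ terms $\bigwedge_j[\langle a_j,x_j\rangle=\beta_j]$ for which $(-1)^{\sum_j\beta_j}$ is the sign of $c_a$. Exactly $(|c_a|+c_a\chi_a(x))/2$ of these are true at $x$. Summing over $a$, the number of true terms is $(C-N)/2+N\phi(x)$.

In particular, $N^{3/2}-(C+N)/2$ is an integer, and it is nonnegative. Append this many identically true terms. The count is now as required, and the length is at most $(2^{r-1}+1)N^{3/2}\le 2^rN^{3/2}$. Complete the list with identically false terms. Both kinds of constant term are obtained with $a=0$. ∎

Now take $x^0\in Q$, maps $f_1,\dots,f_{p-1}:Q\to Q$, and $f_p:Q\to\{0,1\}$. Define $x^l=f_l(x^{l-1})$. We build a network with value $x^p$, using one register on each level $l=0,\dots,p-1$. Put
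$$D=2^rK\sqrt N,\qquad m_l=2D^{p-1-l}.$$

- **Level 0.** All thresholds are $m_0N$. Each gate whose literal is true at $x^0$ owns $m_0N$ points without inputs. The other gates own nothing.
- **Level $l\ge1$.** All thresholds are $m_lN^{3/2}$. For a gate $v$, let $\phi(x)$ be the truth value of its literal at $f_l(x)$. For each term in the list for $\phi$, the gate owns $m_l$ points. Their inputs are the $r$ gates of that term on level $l-1$.
- **Test points.** For each $x$ with $f_p(x)=1$ there are two test points. Their inputs are the gates on level $p-1$ whose literals are true at $x$.

**Proposition 2.** *This network is sound with value $x^p$. It has $pK$ gates, and its largest threshold is*
$$\Lambda=2N^{(p+1)/2}(2^rK)^{p-1}.$$

*Proof.* By Lemma 4 and induction, register $l$ holds $x^l$, and each of its other gates has $m_lN$ free places. For $l<p-1$, the number of points with inputs on level $l$ is $K2^rN^{3/2}m_{l+1}=m_lN$. For $l=p-1$ it is at most $2N=m_lN$. So each unblocked point may go to any input that is not full.

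The test points for $x$ are blocked exactly when $x=x^{p-1}$. The largest threshold is $m_0N=\Lambda$. ∎

It remains to show that $x^p$ is hard to compute. The argument is the usual one for pointer chasing [NW, GM], and we include it.

Write $H$ for entropy. Write $\Delta(X\mid Z)$ for the expected total variation distance between the conditional law of $X$ given $Z$ and the uniform law on its range. For $X=(X_1,\dots,X_m)\in\Omega^m$, Pinsker's inequality, subadditivity of entropy and concavity give
$$\frac1m\sum_y\Delta(X_y\mid Z)\le\sqrt{\log|\Omega|-H(X\mid Z)/m}.\tag{3.1}$$

In both lower bounds we assume that the $s$ bits of memory include a counter of the points read. This adds only $O(\log n)$ to $s$. We also fix the algorithm's random choices so that it succeeds with probability at least $2/3$ on our input distribution.

**Lemma 5.** *Present the points defined by $f_p,f_{p-1},\dots,f_1,x^0$ in this order, followed by the appended points. A $p$-pass algorithm that determines $x^p$ has $s=\Omega(N)-O(\log N)$.*

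*Proof.* Choose the maps and $x^0$ independently and uniformly. Give $f_l$ to player $l$, and give $x^0$ to player 0, who also supplies the appended points. In each pass the players $p,\dots,0$ run the algorithm in turn, and each writes its final memory state on a board. In pass $t$, player $t-1$ also writes $x^{t-1}$. The board has at most $\ell=p(p+1)s+p\log N$ bits.

Let $\Pi_t$ be the board just before player $t-1$ writes in pass $t$, and let $\Pi_{p+1}$ be the final board. Clearly $\Delta(x^0\mid\Pi_1)=0$.

Given $\Pi_t$, the players' inputs are still independent, since each message restricts only its writer's input. Player $t$ writes nothing between $\Pi_t$ and $\Pi_{t+1}$. Hence $f_t$ has the same law given either board, while $\Pi_{t+1}$ contains $x^{t-1}$. Replacing $x^{t-1}$ by a uniform index and using (3.1), we obtain
$$\Delta(x^t\mid\Pi_{t+1})\le\Delta(x^{t-1}\mid\Pi_t)+\frac1N\sum_y\Delta(f_t(y)\mid\Pi_t)\le\Delta(x^{t-1}\mid\Pi_t)+\sqrt{\ell/N}.$$
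The success probability is therefore at most $1/2+p\sqrt{\ell/N}$. So $\ell\ge N/(36p^2)$. ∎

**Theorem 3.** *For every $p\ge1$ and $\varepsilon>0$ there is a constant $c$ such that, for all large $n$ and $c\log n\le k\le n$,*
$$M_p(n,k)\ge n^{2/(p+1)-\varepsilon}.$$
*The bound holds for costs 0 and 1, and also for deciding whether the minimum cost is zero.*

*Proof.* Fix $h$ and put $c=p2^{h+2}$. Divide the total capacity $n$ as equally as possible among $k'=\lfloor c\log n\rfloor$ sites. Choose the largest $r$ with $\Lambda\le n/k'$. Then $r\le\log n$, so $pK+2\le k'$ and Lemma 3 applies. Since
$$\log\Lambda=r\big(h(p+1)/2+p-1\big)+O(\log r),$$
we have $N=n^{\alpha-o(1)}$, where $\alpha=2/\big(p+1+2(p-1)/h\big)$. Take $h$ large enough that $\alpha>2/(p+1)-\varepsilon$, and apply Lemma 5. ∎

Theorems 1 and 3 give the second row of Table 1. For $p=1$, the upper bound is obtained by storing the input.

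**Note 1.** If $k\le n^{o(1)}$, the proof also works with $k'=k$. The lower bound then holds for capacities that are as equal as possible.

**Note 2.** Two earlier results point in the same direction. Sampling is an essentially optimal sketch for the approximate frequencies of conjunctions [LMTU], and boxes have polynomial discrepancy in logarithmic dimension [CL]. The exact counts in Lemma 4 let us compose this effect, once for each pass after the first.

## 4 A stronger bound for two passes

Theorem 3 uses only $O(\log n)$ sites. To obtain the correct dependence on $k$, we let each point take part in many tables at once. The plan follows Assadi and Raz [AR]: induced matchings hide an address during the first pass, and the entry at that address is needed early in the second. We replace each edge in their construction by a table of $N$ bits, encoded by Lemma 4.

By Behrend's theorem [Be], for every large $q$ there is a set $B\subseteq\{1,\dots,q\}$ of even size $R\ge q\,2^{-O(\sqrt{\log q})}$ with no nontrivial three-term arithmetic progression. As in [RS], form a bipartite graph with $3q$ vertices on each side as the union of the matchings
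$$\mathcal M_t=\{(t+a,\ t+2a):a\in B\},\qquad 1\le t\le q.$$
These matchings are edge-disjoint. They are also induced: if $(t+a,t+2a')$ is an edge with $a,a'\in B$, then $2a'-a\in B$, so $a=a'$.

**Definition 4.** A *selector* consists of the following random data.

- Each of the $qR$ edges $e$ has an independent table $\phi_e:Q\to\{0,1\}$, uniform among those with $N/2$ ones.
- The indices $t\le q$ and $y\le R$ are independent and uniform.
- Each $e\in\mathcal M_t$ has a query $\xi_e$. It is uniform in $\phi_e^{-1}(1)$ for the $y$-th edge of $\mathcal M_t$, and uniform in $\phi_e^{-1}(0)$ for the other edges.

Take $d=2+\log N$ independent selectors, with indices $y_1,\dots,y_d$. They define the address
$$y^*=(y_1,\ y_2,\ y_3\bmod2,\ \dots,\ y_d\bmod2).$$
Alice holds all the tables. Bob holds the index $t$ and the queries of each selector. Carol holds an independent uniform function $F$ from the $R^2N$ possible addresses to $\{0,1\}$.

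We build a network with value $F(y^*)$. In the first selector, associate with each edge $e$ the list of Lemma 4 for $\phi_e$. In the other selectors, use the list for $1-\phi_e$. Each selector has three levels.

- **Level 0 (Bob).** Each right vertex has a register, and each left vertex has one gate, its *switch*. All thresholds are $2^{r+1}N^{3/2}$. Each gate is either filled with points without inputs or owns nothing. The register at the right end of $e\in\mathcal M_t$ holds $\xi_e$. All gates of the other registers are full. A switch is full exactly when its vertex is covered by $\mathcal M_t$.
- **Level 1 (Alice).** Each left vertex $v$ has a gate $o_v$ with threshold $2N^{3/2}$. It owns two points for each $\nu=1,\dots,2^rN^{3/2}$. Their inputs are the switch of $v$ and, for every edge $e=(v,v')$, the gates in the register of $v'$ that form the $\nu$-th term in the list of $e$.
- **Level 2 (Bob).** There are gates $\pi_1,\dots,\pi_R$ with threshold $2N$. The gate $\pi_i$ owns $2N$ points whose only input is $o_v$, where $v$ is the left end of the $i$-th edge of $\mathcal M_t$.

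Write $\pi^j_i$ for the gate $\pi_i$ of selector $j$. For each $i\le R$ and each bit string $\zeta=(\zeta_3,\dots,\zeta_d)$, Carol makes two test points with inputs
$$\{\pi^1_i\}\ \cup\ \{\pi^2_a:F(i,a,\zeta)=0\}\ \cup\ \{\pi^j_a:j\ge3,\ a\not\equiv\zeta_j\ (\mathrm{mod}\ 2)\}.$$

**Proposition 3.** *This network is sound with value $F(y^*)$. It has at most $4dqK-2$ gates, and its largest threshold is $2^{r+1}N^{3/2}$.*

*Proof.* If $v$ is not covered by $\mathcal M_t$, all points of $o_v$ are unblocked, and they fit in its switch.

Suppose that $v$ is covered by $e=(v,v')$. Since the matching is induced, the registers of all other neighbours of $v$ are entirely full. A point of $o_v$ is therefore blocked exactly when its term for $e$ is true at $\xi_e$. The unblocked points fit in the register of $v'$, where we put no other points. By Lemma 4, $o_v$ is full if the function encoded for $e$ is 1 at $\xi_e$. Otherwise it has $2N$ free places, which receive the points of the corresponding $\pi_i$.

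Consequently $\pi^1_i$ is full exactly when $i=y_1$. For $j\ge2$, the gate $\pi^j_i$ is full exactly when $i\ne y_j$. Every other gate on level 2 has $2N$ free places.

The test points for $(i,\zeta)$ are thus blocked exactly when $(i,y_2,\zeta)=y^*$ and $F(y^*)=1$. For each $i\ne y_1$, its $2N$ test points fit in $\pi^1_i$. At most $2N$ unblocked test points remain, and each may go to any input that is not full.

Each selector has at most $3qK+7q$ gates. Since $K\ge8$, the bound on the number of gates follows. ∎

Present Carol's points, then Alice's, then Bob's together with the appended points. Let $Z_1$ and $Z_2$ be the memory states after Carol's and Alice's points in the first pass. Let $\Pi$ consist of $Z_1$, $Z_2$ and all of Bob's data. The next lemma says that $\Pi$ reveals little about the address.

**Lemma 6.** *We have $\Delta(y^*\mid\Pi)\le2d\gamma$, where*
$$\gamma=2\sqrt{\frac{s}{qRN}+\frac{2\log N}{N}}.$$

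*Proof.* Call a selector *blank* if all its queries are drawn from the zeros of their tables, so that $y$ is unused. If all selectors are blank, then $y^*$ is uniform and independent of $\Pi$. It suffices to show that making one selector blank changes the law of $(\Pi,y_1,\dots,y_d)$ by at most $\gamma$ in total variation. The joint law and the marginal law of $\Pi$ then each change by at most $d\gamma$ in all.

Fix $F$ and the data of the other selectors. Then $Z_2$ is a function of the tables $\phi=(\phi_e)$ of this selector. For the analysis, draw $\xi_e$ uniformly from $\phi_e^{-1}(0)$ for all $qR$ edges. Let $X_e$ consist of $Z_2$ and all these queries except $\xi_e$. Since $\binom N{N/2}\ge2^N/N$,
$$\sum_eH(\phi_e\mid X_e)\ge H\big(\phi\mid Z_2,(\xi_e)_e\big)\ge qR(N-2\log N)-s.$$
By (3.1) and concavity,
$$\frac1{qRN}\sum_e\sum_{x\in Q}\Delta(\phi_e(x)\mid X_e)\le\gamma/2.\tag{4.1}$$

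If $\xi$ is drawn uniformly from $\phi_e^{-1}(\beta)$, then
$$\Pr(\xi=x\mid X_e)=\frac2N\Pr(\phi_e(x)=\beta\mid X_e).$$
So the laws of $(X_e,\xi)$ for $\beta=0$ and $\beta=1$ are at distance $\frac2N\sum_x\Delta(\phi_e(x)\mid X_e)$.

The edge $e$ named by $(t,y)$ is uniform and independent of the tables. Given this edge, $\Pi$ is a function of $(X_e,\xi)$. The two values of $\beta$ give the blank and the original selector. By (4.1), their distance is at most $\gamma$. ∎

**Proposition 4.** *There is an absolute constant $N_0$ such that, for $N\ge N_0$, a two-pass algorithm that determines $F(y^*)$ has $s=\Omega(R^2N/\log^2N)$.*

*Proof.* Let $Z_3$ be the state after Carol's points in the second pass. It is a function of $F$ and $\Pi$.

Given $\Pi$, the function $F$ is independent of the selectors, and its law depends only on $Z_1$. Conditioning further on $Z_3$ restricts only $F$. Thus, given $(\Pi,Z_3)$, the function $F$ is still independent of the selectors, and $y^*$ has the same law as given $\Pi$. Moreover,
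$$H(F\mid\Pi,Z_3)\ge R^2N-2s.$$

The output depends only on $Z_3$ and the selectors. Replacing $y^*$ by a uniform address and using (3.1), we bound the success probability by
$$\frac12+\Delta(y^*\mid\Pi)+\sqrt{\frac{2s}{R^2N}}.$$
Lemma 6 and $R\le q$ now give
$$\frac16\le4d\sqrt{\frac{2\log N}N}+(4d+2)\sqrt{\frac s{R^2N}}.$$
As $d=2+\log N$, the first term is below $1/12$ for large $N$. The bound follows. ∎

**Theorem 4.** *For every $\varepsilon>0$ there is a constant $c$ such that, for all large $n$ and $c\log n\le k\le n$,*
$$k^{4/3}n^{2/3-\varepsilon}\le M_2(n,k)=O(k^{4/3}n^{2/3}\log^2n).$$
*The lower bound holds for costs 0 and 1, and also for deciding whether the minimum cost is zero.*

*Proof.* The upper bound is Theorem 1. For the lower bound we may assume $\varepsilon<1/2$. If $k\le\log^3n$, apply Theorem 3 with $\varepsilon/2$.

Otherwise fix an even $h$ with $2h/(3h+2)>2/3-\varepsilon/2$. Divide the total capacity as equally as possible among $k'=\lfloor k/c_0\rfloor$ sites. Choose the largest $r$ with $2^{r+1}N^{3/2}\le n/k'$. Since $n/k'\ge c_0$, a sufficiently large constant $c_0$ ensures that $r$ exists and $N\ge N_0$. By maximality,
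$$N=\Omega\big((n/k)^{2h/(3h+2)}\big).$$

Put $q=\lfloor k'/(4dK)\rfloor$. Since $dK=O(\log^2n)$, we have $q=\Omega(k/\log^2n)\to\infty$ and $R\ge k\,n^{-o(1)}$. By Proposition 3, the capacities meet the hypothesis of Lemma 3. Proposition 4 gives
$$s\ge k^2(n/k)^{2/3-\varepsilon/2}\,n^{-o(1)}.$$
This exceeds the claimed bound for large $n$, even after the counter is subtracted. ∎

## 5 Concluding remarks

Tokuyama and Nakano chose the sample size $k^{1/3}n^{2/3}$ to balance two terms in a running time. Theorem 4 shows that, for $k=\omega(\log n)$, the same quantity is a limit of the problem itself. Up to a factor $n^{o(1)}$, every algorithm that reads the input twice in worst-case order needs room for that many points, whatever it chooses to store. For $k=o(\log n)$, Theorem 2 saves a factor $n^{1/6-o(1)}$.

These are bounds on memory, and do not restrict running time when the whole input is accessible. They also do not apply to points presented in random order, as in the second randomized algorithm of [TN]. Two cases remain open: the exact exponent when $k=\Theta(\log n)$, and the dependence on polynomially large $k$ for three or more passes.
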